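\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\tR}{\theta_\star}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Shrink}{\textnormal{\textsc{Shrink}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Repeated Inverse Reinforcement Learning\\ in Any Fixed Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that can design its environment needs only logarithmically many demonstrations to identify a human's reward. When the environment is given and the agent controls only the task rewards, the known general bounds are at least linear in the number of states $S$. We show that this cost is avoidable. In every MDP with $A$ actions and horizon $H$, about $AH^2\log(SA)\log(H/\epsilon)$ demonstrations identify the reward to accuracy $\epsilon$, up to shaping, provided that task rewards may depend on the action. In finite-horizon MDPs the horizon can be removed as well: $A\,S^{o(1)}\log(1/\epsilon)$ demonstrations suffice. Every environment requires $\Omega(A\log(1/\epsilon)/\log A)$.
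\end{abstract}

\section{Introduction}

An AI agent that acts for a human has to find out what the human wants, and the human's time limits how much it can ask. Inverse Reinforcement Learning (IRL) infers a reward from optimal behavior \cite{ng2000}, but one optimal policy is consistent with many rewards. Amin, Jiang and Singh \cite{amin2017} addressed this with \emph{repeated} IRL, in which the same human performs several tasks and each task adds a known reward to the human's unknown one.

Their two identification bounds are far apart. If the agent designs the dynamics, $O(\log(1/\epsilon))$ demonstrations suffice for any number of states. The designed environment disconnects the states from one another, so that all of them can run a binary search at once. If the environment is given and the agent only sets task rewards, their bound is $O(d^2\log(d/\epsilon))$, where the reward dimension $d$ grows linearly with the number of states. Cutting through the centroid of the feasible set brings such bounds down to linear in $d$ \cite{zhang2009,gollapudi2021}. These analyses credit each demonstration with a single cut, although a demonstration contains a decision for every state.

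The second setting is the realistic one: a city can put a toll on a turn much more easily than it can rebuild its roads. We therefore ask whether fast identification really requires control of the dynamics. It does not. The agent can learn about all states in parallel in an environment that it had no part in choosing.

The paper proves three results: (1) an efficient algorithm for every MDP whose number of demonstrations is \emph{logarithmic} in the number of states, at a quadratic price in the horizon; (2) an algorithm whose number of demonstrations is subpolynomial in \emph{both} the number of states and the horizon, for a class that contains all finite-horizon MDPs and all rapidly mixing discounted MDPs; and (3) a lower bound, valid in each individual environment, which shows that the dependence on the number of actions and on the accuracy is nearly optimal.

\section{Markov Decision Processes}

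An environment $E$ has a state space $\Scal$ of size $S\ge2$, an action space $\Acal$ of size $A\ge2$, and for each pair $(s,a)$ a row vector $P_{s,a}$ of transition probabilities. The entries of $P_{s,a}$ sum to at most $1$, and the process ends with the remaining probability. The \emph{horizon} $H$ is an upper bound on the expected number of steps from any state under any policy, randomized or not. This covers discounted MDPs (multiply the transitions by $\gamma$ and take $H=1/(1-\gamma)$) and finite-horizon MDPs (make the time step part of the state).

Policies are maps $\pi:\Scal\to\Acal$ unless stated otherwise. Let $P^\pi$ be the transition matrix of $\pi$ and $G^\pi=(I-P^\pi)^{-1}$. Then $G^\pi(u,s)$ is the expected number of visits to $s$ starting from $u$, so $G^\pi(s,s)\ge1$ and each row sums to at most $H$. For a reward $Y\in\RR^{\Scal\times\Acal}$, the (unnormalized) value and the advantage are
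\[
V^\pi_Y(u)=\sum_s G^\pi(u,s)\,Y(s,\pi(s)),\qquad
\alpha^\pi_Y(s,a)=Y(s,a)+P_{s,a}V^\pi_Y-V^\pi_Y(s).
\]
Both are linear in $Y$, and $\|\alpha^\pi_Y\|_\infty\le3H\|Y\|_\infty$. A policy is optimal in all states if and only if $\alpha_Y^\pi\le0$. The \emph{gap} is $g_Y=-\alpha_Y^{\pi^\star}\ge0$, where $\pi^\star$ is any optimal policy. We will use the performance difference identity \cite{kakade2002},
\begin{equation}\label{eq:pdl}
V^{\pi'}_Y(u)-V^\pi_Y(u)=\sum_s G^{\pi'}(u,s)\,\alpha^\pi_Y(s,\pi'(s)),
\end{equation}
which extends to randomized $\pi'$ by averaging over the action. If $\pi'$ differs from $\pi$ only in taking $a$ at $s$, it gives
\begin{equation}\label{eq:one}
V^{\pi'}_Y(s)-V^\pi_Y(s)=G^{\pi'}(s,s)\,\alpha^\pi_Y(s,a).
\end{equation}

We write $Y\equiv Y'$ if the two differ by \emph{shaping} \cite{ng1999}, that is, if $Y(s,a)-Y'(s,a)=P_{s,a}f-f(s)$ for some $f\in\RR^\Scal$. Shaping terms form a linear subspace and do not change advantages. By definition $Y\equiv\alpha_Y^\pi$ for every $\pi$, and in particular $Y\equiv-g_Y$.

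\section{Problem setup}

The environment $E$ is fixed and known. The human has an unknown reward $\tR\in[-1,1]^{\Scal\times\Acal}$. In each round the agent chooses a task reward $R\in\RR^{\Scal\times\Acal}$, and the human \textbf{demonstrates} an optimal policy for $\tR+R$, breaking ties arbitrarily. We count demonstrations.

This is the fixed-environment setting of \cite[Section 6.4]{amin2017}, with the feature vector of a policy taken to be its state-action occupancy from a full-support initial distribution. Two aspects of it matter for our results. Task rewards may depend on the action as well as the state, and a demonstration shows the action in every state.

A \emph{menu} $F$ assigns a nonempty set $F(s)\subseteq\Acal$ to each state. The agent can confine the human to a menu by subtracting a penalty $M>3H\|\tR+R\|_\infty$ from all other actions. Indeed, under a policy that is optimal within $F$, every penalized action has strictly negative advantage. Hence the optimal policies of the penalized task are exactly those of the MDP restricted to $F$. We call this \emph{posing the task} $(F,R)$.

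Throughout, $\epsilon,\delta\in(0,1/4]$, logarithms are natural, $a_0$ is a fixed action, and $\pi_0$ is the policy that always takes $a_0$.

\section{The challenge of a fixed environment}

Behavior in $E$ depends only on differences between the values of policies, so we measure error in those terms.

\begin{definition}
Let $\|\theta\|_E=\max_{s,\pi,\pi'}|V^\pi_\theta(s)-V^{\pi'}_\theta(s)|$. An estimate $\hat\theta$ \emph{$\epsilon$-identifies} $\tR$ if $\|\hat\theta-\tR\|_E\le\epsilon$.
\end{definition}

The next proposition, proved in Appendix~\ref{app:equiv}, says that this recovers everything that tasks in $E$ can reveal, and that it guarantees generalization to all of them.

\begin{proposition}\label{prop:equiv}
(a) For every policy $\pi$, $\|\alpha^\pi_\theta\|_\infty\le\|\theta\|_E\le2H\|\alpha^\pi_\theta\|_\infty$.
(b) If $\hat\theta$ $\epsilon$-identifies $\tR$, then for every $R$, any optimal policy for $\hat\theta+R$ is $\epsilon$-optimal for $\tR+R$ in every state.
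(c) The rewards $\theta+R$ and $\theta'+R$ have the same optimal policies for all $R$ if and only if $\|\theta-\theta'\|_E=0$, and this holds if and only if $\theta\equiv\theta'$.
\end{proposition}

Sometimes $\tR$ is known to lie in a subspace on which $\|\theta\|_\infty\le\chi\|\theta\|_E$. The positive-spread condition of \cite{amin2017} ensures this for state rewards, for some finite $\chi$. We can then recover $\tR$ itself to accuracy $\epsilon$: run our algorithms with accuracy $\epsilon/(2\chi)$ and return any point of the subspace within that $\|\cdot\|_E$-distance of $\hat\theta$. The constant $\chi$ enters the bounds only through $\log\chi$.

The difficulty is that decisions in different states interfere. Consider a corridor in which one may stop or continue at each state. Suppose the agent subtracts its current estimate, leaving i.i.d.\ continuous errors on the rewards for stopping. The human stops at a state only if its error exceeds all later errors, which happens at no more than $1+\log S$ states on average. So the obvious parallel binary search gets almost the same answer everywhere. In a general MDP the interference can run through cycles and stochastic transitions, and we must control it without any assumption on the transition graph.

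\section{Agent isolates the states}\label{sec:isolate}

Our first algorithm offers a choice only at a sparse random set of states. The default policy is then unlikely to lead from one such state to another, so most choices are made almost in isolation. The density that achieves this depends on $H$ but not on $S$.

\begin{algorithm}[ht]
\caption{Binary search on random subsets of states}\label{alg:isolate}
\begin{algorithmic}[1]
\STATE $p\leftarrow1/(16H^2)$, \ $T\leftarrow\lceil\log_{4/3}(6H^2/\epsilon)\rceil$, \ $N\leftarrow\lceil(8/p)\log(SAT/\delta)\rceil$, \ $\hat\theta\leftarrow0$.
\FOR{each $a\ne a_0$, and for $j=0,\dots,T-1$}
\STATE $w\leftarrow3H(3/4)^j$.
\FOR{$i=1,\dots,N$}
\STATE Put each state in $I$ independently with probability $p$.
\STATE Pose $(F,-\hat\theta)$, where $F(s)=\{a_0,a\}$ on $I$ and $F(s)=\{a_0\}$ elsewhere.
\STATE Each $s\in I$ votes $+1$ if the human takes $a$ at $s$, and $-1$ otherwise.
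\ENDFOR
\STATE For each $s$, add $w/4$ to $\hat\theta(s,a)$ if its votes in this stage have positive sum; otherwise subtract $w/4$.
\ENDFOR
\RETURN $\hat\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:isolate}
In every environment and for every $\tR$, Algorithm~\ref{alg:isolate} $\epsilon$-identifies $\tR$ with probability at least $1-\delta$, using
\[
O\!\left(AH^2\,\log\frac H\epsilon\;\log\frac{SA\log(H/\epsilon)}{\delta}\right)
\]
demonstrations.
\end{theorem}

\begin{proof}
Let $e=\alpha^{\pi_0}_{\tR}-\hat\theta$. Then $e(\cdot,a_0)=0$ and $\tR-\hat\theta\equiv e$, so we may treat $e$ as the reward that the human optimizes. Fix $a$. We show that $|e(s,a)|\le w$ for all $s$ at the start of each stage. This holds for $j=0$; assume it for the current stage.

Fix $s$ and condition on $s\in I$. Let $h(u)$ be the probability that $\pi_0$, started at $u$, ever occupies $I\setminus\{s\}$. Over the draw of $I$, we have $\EE\,h(u)\le p\sum_vG^{\pi_0}(u,v)\le pH$. Let $\sigma$ be any policy in the menu with $\sigma(s)=a_0$. Until it reaches $I\setminus\{s\}$ it follows $\pi_0$ and earns nothing, so $|V^\sigma_e(u)|\le Hw\,h(u)$. Therefore
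\begin{equation}\label{eq:interference}
|\alpha^\sigma_e(s,a)-e(s,a)|=|(P_{s,a}-P_{s,a_0})V^\sigma_e|\le Hw\,(P_{s,a}+P_{s,a_0})h .
\end{equation}
The right side does not depend on $\sigma$, and its mean is at most $2pH^2w=w/8$. By Markov's inequality it is at most $w/2$ with probability at least $3/4$.

Now take $\sigma$ to be the human's policy with its action at $s$ reset to $a_0$. If the human took $a_0$ at $s$, then $\alpha^\sigma_e(s,a)\le0$. If the human took $a$, then $\alpha^\sigma_e(s,a)\ge0$ by Equation~\ref{eq:one}. So when $|e(s,a)|>w/2$, Equation~\ref{eq:interference} shows that the vote equals the sign of $e(s,a)$ with probability at least $3/4$.

For such a state, let $X$ be $1$ for a correct vote, $-1$ for a wrong vote, and $0$ when $s\notin I$. Then $\EE\,3^{-X/2}\le1-p(1-\sqrt3/2)\le e^{-p/8}$, whatever happened in earlier rounds. The $N$ values of $X$ thus have nonpositive sum with probability at most $e^{-pN/8}\le\delta/(SAT)$. When the sum is positive, the update leaves $|e(s,a)|\le3w/4$. When $|e(s,a)|\le w/2$, either update does so.

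By a union bound, with probability at least $1-\delta$ the algorithm ends with $\|e\|_\infty\le\epsilon/(2H)$. Since $e=\alpha^{\pi_0}_{\tR-\hat\theta}$, Proposition~\ref{prop:equiv}(a) completes the proof.
\end{proof}

The algorithm needs nothing about the dynamics except $H$. It also reads each demonstration only on $I$. The expected number of individual decisions that it reads is $pS\cdot NT(A-1)$, which is within logarithmic factors of the number of unknowns.

\section{Agent averages over the interference}\label{sec:average}

Theorem~\ref{thm:isolate} loses its advantage once $H$ reaches $\sqrt S$, as it does in a corridor or on a long walk through a grid. This section removes the polynomial dependence on $H$. What takes its place is the effect that a decision has on the number of visits to the state where it is made.

\begin{definition}
The \emph{return ratio} $\rho$ of $E$ is the maximum of $G^\pi(s,s)/G^{\pi'}(s,s)$ over all states $s$ and all policies $\pi,\pi'$ that differ only at $s$.
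\end{definition}

Always $1\le\rho\le H$. \textbf{Every finite-horizon MDP has $\rho=1$}, because no state is visited twice. A discounted MDP in which every policy mixes in $\tau$ steps has $\rho\le1+2\tau$, however close $\gamma$ is to $1$ (Appendix~\ref{app:mix}). Any known upper bound on $\rho$ that is at most $H$ may be used below.

\begin{theorem}\label{thm:main}
Let $\ell=\lceil C\log(SAH\log(1/\epsilon)/\delta)\rceil$ for a sufficiently large absolute constant $C$. There is an algorithm that, in every environment and for every $\tR$, $\epsilon$-identifies $\tR$ with probability at least $1-\delta$, using
\[
O\!\left(A\,\rho^3\,\ell^4\,e^{5\sqrt{\log S\,\log\ell}}\,\log\frac1\epsilon\right)
\]
demonstrations.
\end{theorem}

For every fixed $c>0$ the exponential factor is at most $S^c\ell^{25/(4c)}$. If $A$, $H$, $1/\delta$ and $\log(1/\epsilon)$ are at most polynomial in $S$, the bound is $A\rho^3S^{o(1)}\log(1/\epsilon)$.

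The agent will look for a task reward $R$ that makes the human nearly indifferent among policies, since then $-R$ identifies $\tR$. It repeatedly perturbs its current task by small random costs. A perturbation may change the individual gaps a great deal. However, every perturbed reward is equivalent to its own negated gap vector, so the \emph{average} gap vector determines the unperturbed reward. If the average comes mostly from gaps of ordinary size, the agent estimates it at all states in parallel. Otherwise much of it comes from very large gaps. Only a few states can have such gaps in any one perturbation, and the agent finds them and measures them by recursion.

\subsection{A potential for indifference}

From now on all menus have one or two actions per state. For such a menu $F$, let $J$ be the set of states with two actions and $n=|J|$. Optimality, gaps and $\equiv$ refer to the MDP restricted to $F$. Let $\bar\pi$ choose uniformly from $F(s)$, and put
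\[
\nu(s)=\sum_uG^{\bar\pi}(u,s),\qquad\text{so that }\nu(s)\ge1\text{ and }\sum_s\nu(s)\le SH .
\]
A \emph{cost} is a nonnegative vector $c$ supported on the pairs $(s,a)$ with $s\in J$ and $a\in F(s)$. Write $c(s)$ for the sum of its two entries at $s$, and $\|c\|=\sum_{s\in J}\nu(s)c(s)$. The gap $g_Y$ is a cost with at most one nonzero entry per state. Our potential is $\Phi_F(Y)=\|g_Y\|$.

\begin{lemma}\label{lem:pot}
(a) If $Y\equiv-c$ for a cost $c$, then $\Phi_F(Y)\le\|c\|$.
(b) For every policy $\pi$ in $F$ and every $a\in F(s)$, $|\alpha^\pi_Y(s,a)|\le3H\Phi_F(Y)$.
\end{lemma}

\begin{proof}
Let $V^\star_Y$ be the optimal value. Equation~\ref{eq:pdl} gives $\sum_u(V^\star_Y(u)-V^{\bar\pi}_Y(u))=\Phi_F(Y)/2$. Shaping does not change gaps, so we may take $Y=-c$. Then $V_Y^\star\le0$ and $\sum_uV^{\bar\pi}_Y(u)=-\|c\|/2$, which proves (a). For (b), use $Y\equiv-g_Y$ and $\|g_Y\|_\infty\le\Phi_F(Y)$.
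\end{proof}

Part (a) is where the horizon drops out. For any cost $\xi$ we have $Y-\xi\equiv-(g_Y+\xi)$, and so
\begin{equation}\label{eq:stable}
\Phi_F(Y-\xi)\le\Phi_F(Y)+\|\xi\|.
\end{equation}
Costs can move gaps from one state to another, but they are never amplified in this norm.

\subsection{Measuring gaps}

Fix $k=e^{\sqrt{\log S\log\ell}}$ and
\[
K=4\ell k,\qquad q=\frac1{500\rho K},\qquad t=\lceil25\log(1200S^2H^3)\rceil,\qquad N=\lceil10^7\rho^3K^2\ell\rceil .
\]
We take $C$ large enough that $\ell\ge\max(10,t)$, which also gives $k\ge2$.

Given a menu with $n\ge1$ and a number $B>0$, let $L_s=KB/(n\nu(s))$. We call a gap at $s$ \emph{large} if it exceeds $L_s$. A \emph{perturbation} is a random cost $\xi$, independent across $s\in J$. With probability $1-q$ it is zero at $s$. Otherwise it penalizes a uniformly chosen action of $F(s)$ by an amount uniform in $[0,\rho L_s]$. Thus
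\begin{equation}\label{eq:noise}
\EE\|\xi\|=q\rho KB/2=B/1000 .
\end{equation}

Fix a reward $Y$, and let $\pi$ be optimal for $Y-\xi$. For $s\in J$ with $F(s)=\{a,b\}$, define
\begin{equation}\label{eq:X}
X(s,a)=\frac{2(1-q)\rho L_s}{q}\cdot\frac{G^\pi(s,s)}{G^{\pi'}(s,s)}\cdot\II\big(\xi(s,b)>0,\ \pi(s)=b\big),
\end{equation}
where $\pi'$ is $\pi$ with its action at $s$ set to $a$. The agent can compute $X$ from $\xi$ and one demonstration. The next lemma shows that $X$ accounts for the average gap, apart from the large gaps.

\begin{lemma}\label{lem:measure}
Let $\bar g=\EE\,g_{Y-\xi}$ and $m=\EE X$. Let $W(\xi)=\sum_{s\in J}\nu(s)\,g_{Y-\xi}(s)\,\II(g_{Y-\xi}(s)>L_s)$ be the weight of the large gaps. Then $0\le m\le\bar g$, and $\|\bar g-m\|\le\EE W+B/500$.
\end{lemma}

\begin{proof}
Fix $s$ with $F(s)=\{a,b\}$, and condition on the perturbation at all other states. Let $\varphi(z)$ be the gap of $(s,a)$ when the only penalty at $s$ is $z$ on $b$. This function is continuous and piecewise linear. Each policy is optimal on a closed interval of $z$, so outside finitely many points the set of optimal policies is locally constant.

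Take such a point $z$ and any optimal $\pi$. If $\pi(s)=a$, then $\varphi=0$ near $z$. If $\pi(s)=b$, then $-\varphi'(z)$ is the advantage of $(s,a)$ under $\pi$ for the reward $-\ee_{s,b}$, where $\ee_{s,b}$ is a basis vector. For that reward $V^{\pi'}(s)=0$ and $V^\pi(s)=-G^\pi(s,s)$. By Equation~\ref{eq:one}, in both cases
\[
-\varphi'(z)=\frac{G^\pi(s,s)}{G^{\pi'}(s,s)}\,\II(\pi(s)=b).
\]
In particular, $X$ is almost surely unaffected by tie-breaking. Integrating over $z$, the conditional mean of $X(s,a)$ is $(1-q)\big(\varphi(0)-\varphi(\rho L_s)\big)$. If $\varphi(\rho L_s)>0$, then $\varphi$ is positive on the whole interval, so $b$ is chosen throughout and $-\varphi'\ge1/\rho$. Hence in all cases
\[
\min\{\varphi(0),L_s\}\le\varphi(0)-\varphi(\rho L_s)\le\varphi(0).
\]

With probability $1-q$ there is no penalty at $s$, and the gap of $(s,a)$ is exactly $\varphi(0)$. The upper inequality therefore gives $m\le\bar g$. The lower inequality, summed over the two actions, gives
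\[
\EE\big[g_{Y-\xi}(s)\,\II(g_{Y-\xi}(s)\le L_s)\big]\le m(s)+qL_s .
\]
Multiply by $\nu(s)$, sum over $J$, and use $qKB\le B/500$.
\end{proof}

\subsection{The recursive algorithm}

We first treat a human whose reward $\theta$ is uniformly random in $\Theta_0=[-D,D]^{\Scal\times\Acal}$, where $D=2SA/\delta$. A random shift will reduce every fixed $\tR$ to this case. Menus are enforced with penalties above $3H(D+1+\|R\|_\infty)$.

Algorithm~\ref{alg:shrink} reduces the potential by a constant factor. To find the large gaps it uses the centroid of the rewards that remain feasible. This works because of the following standard fact, proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Let $\vartheta$ be uniform on a convex body with centroid $\bar\vartheta$, and let $\lambda$ be an affine function that is nonnegative on the body. Then $\Pr[\lambda(\vartheta)>2\ell\,\lambda(\bar\vartheta)]\le2^{-\ell}$.
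\end{lemma}

\begin{algorithm}[t]
\caption{$\Shrink(F,R,B)$}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE Draw $10\ell$ independent perturbations.\label{l:draw}
\FOR{each drawn $\xi$ with $\|\xi\|\le B/20$}
\STATE Pose $(F,R-\xi)$ and observe $\pi$. For $s\in J$, let $a_s$ be the action in $F(s)\setminus\{\pi(s)\}$, and let $\lambda_s(\vartheta)=-\alpha^\pi_{\vartheta+R-\xi}(s,a_s)$.
\STATE Let $\Theta$ be the polytope of all $\vartheta\in\Theta_0$ that are consistent with every demonstration so far (in any call) and satisfy $\sum_{s\in J}\nu(s)\lambda_s(\vartheta)\le2B$.\label{l:poly}
\STATE $J'\leftarrow\{s\in J:\lambda_s(\bar\vartheta)\ge L_s/(2\ell)\}$, where $\bar\vartheta$ is the centroid of $\Theta$. If $\Theta$ has zero volume or $J'$ is empty, go to the next $\xi$.
\STATE Let $F'(s)=F(s)$ on $J'$ and $F'(s)=\{\pi(s)\}$ elsewhere. Let $R_0=R-\xi$.
\STATE For $j=0,\dots,t-1$: \ $R_{j+1}\leftarrow\Shrink(F',R_j,\ 0.96^j\cdot2SHB)$.
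\STATE $\hat g(s,a_s)\leftarrow\max\{0,\ \alpha^\pi_{R_t-R_0}(s,a_s)-B/(200SH)\}$ for $s\in J'$, and $\hat g\leftarrow0$ elsewhere.
\STATE \textbf{If} $\|\hat g\|\ge0.09B$, \textbf{return} $R-\xi+\hat g$.\label{l:early}
\ENDFOR
\STATE Pose $(F,R-\xi)$ for $N$ fresh perturbations. Let $\bar X$ be the average of Equation~\ref{eq:X}.\label{l:avg}
\STATE $\hat m(s,a)\leftarrow\max\{0,\bar X(s,a)-d_s\}/1.1$, where $d_s=B/(100\,n\nu(s))$.
\RETURN $R-\EE\xi+\hat m$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
One call to $\Shrink$, including its recursion, makes at most $Q=4Nk^3$ requests for demonstrations and consists of at most $Q$ calls.
\end{lemma}

\begin{proof}
Consistency with the latest demonstration makes every $\lambda_s$ nonnegative on $\Theta$. Each $s\in J'$ has $\nu(s)\lambda_s(\bar\vartheta)\ge2kB/n$, and these terms sum to at most $2B$. So $|J'|\le n/k$, and the recursion goes at most $\log S/\log k$ levels below the first call. Each call itself requests at most $N+10\ell\le2N$ demonstrations and has at most $10\ell t\le\ell^3$ children. There are thus at most $2\ell^{3\log S/\log k}=2k^3$ calls.
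\end{proof}

Call an invocation \emph{valid} if $\Phi_F(\theta+R)\le B$. For a valid invocation, use the notation of Lemma~\ref{lem:measure} with $Y=\theta+R$, and call $\xi$ \emph{good} if $\|\xi\|\le B/20$ and $W(\xi)\ge B/10$. We single out three kinds of failure.
\begin{enumerate}
\item[(F1)] On Line~\ref{l:poly}, $\theta\in\Theta$, and either $\Theta$ has zero volume or $\lambda_s(\theta)>2\ell\lambda_s(\bar\vartheta)$ for some $s\in J$.
\item[(F2)] In a valid call with $\EE W\ge B/4$, no perturbation drawn on Line~\ref{l:draw} is good.
\item[(F3)] In a valid call, Line~\ref{l:avg} gives $|\bar X(s,a)-m(s,a)|>m(s,a)/10+d_s$ for some $(s,a)$.
\end{enumerate}

\begin{lemma}\label{lem:shrink}
If no failure occurs, every valid call returns $R'$ with $\Phi_F(\theta+R')\le0.96B$.
\end{lemma}

\begin{proof}
We use induction on $n$. A call with $n<k$ has no children, which starts the induction.

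Consider a pass through the loop, and write $g=g_{Y-\xi}$. By Equation~\ref{eq:stable}, $\|g\|\le1.05B$. Since $\lambda_s(\theta)=g(s)$, we have $\theta\in\Theta$. As (F1) does not occur, $J'$ contains every state with a large gap.

Suppose $J'$ is nonempty. The policy $\pi$ is optimal in $F$ and belongs to $F'$, so the gaps on $J'$ are the same in both menus. Each is at most $1.05B$, and the weights of $F'$ sum to at most $SH$. So $\Phi_{F'}(\theta+R_0)\le2SHB$. By the induction hypothesis, the $t$ recursive calls are valid one after another, and
\[
\Phi_{F'}(\theta+R_t)\le0.96^t\cdot2SHB\le B/(600SH^2).
\]
Lemma~\ref{lem:pot}(b) gives $|\alpha^\pi_{\theta+R_t}(s,a_s)|\le B/(200SH)$ for $s\in J'$. By linearity,
\[
g(s,a_s)=\alpha^\pi_{R_t-R_0}(s,a_s)-\alpha^\pi_{\theta+R_t}(s,a_s).
\]
Hence $0\le\hat g\le g$ everywhere, and $\hat g(s)\ge g(s)-B/(100SH)$ on $J'$. It follows that
\begin{equation}\label{eq:caught}
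\|\hat g\|\ge W(\xi)-B/100 .
\end{equation}
If the call returns on Line~\ref{l:early}, then $\theta+R'\equiv-(g-\hat g)$. Lemma~\ref{lem:pot}(a) bounds the new potential by $1.05B-0.09B=0.96B$.

Now suppose the call reaches Line~\ref{l:avg}. By Equation~\ref{eq:caught}, a good perturbation would have caused an earlier return. As (F2) does not occur, $\EE W<B/4$. As (F3) does not occur,
\[
0.8\,m(s,a)-2d_s\le\hat m(s,a)\le m(s,a).
\]
Averaging the relation $Y-\xi\equiv-g_{Y-\xi}$ over $\xi$ gives $\theta+R'\equiv-(\bar g-\hat m)$, and $\bar g-\hat m$ is a cost by Lemma~\ref{lem:measure}. Equations~\ref{eq:stable} and~\ref{eq:noise} give $\|m\|\le\|\bar g\|\le1.001B$. Therefore
\[
\Phi_F(\theta+R')\le\|\bar g-m\|+\|m-\hat m\|\le\Big(\frac B4+\frac B{500}\Big)+\Big(\frac{1.001B}5+\frac B{25}\Big)<\frac B2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fail}
Let $\theta$ be uniform on $\Theta_0$ and independent of the agent's random numbers. In a run that has at most $Q'$ demonstrations and $Q'$ calls, some failure occurs with probability at most $4SQ'2^{-\ell}$.
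\end{lemma}

The proof, given in Appendix~\ref{app:fail}, combines Lemma~\ref{lem:tail} with concentration bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The agent draws $\zeta$ uniformly from $\Theta_0$ and adds it to every task reward. It then runs the following procedure as if the human's reward were $\theta=\tR+\zeta$, making no other use of $\zeta$ until the end. For each $a\ne a_0$, let $F_a$ offer $\{a_0,a\}$ at every state. Starting from $R=0$ and $B=3SH^2D$, repeat
\[
R\leftarrow\Shrink(F_a,R,B),\qquad B\leftarrow0.96B
\]
until $B\le\epsilon/(6H^2)$, and call the result $R^a$. The output is $\hat\theta(s,a_0)=0$ and $\hat\theta(s,a)=-\alpha^{\pi_0}_{\zeta+R^a}(s,a)$.

Each action needs $O(\ell\log(1/\epsilon))$ repetitions. By Lemma~\ref{lem:count}, the numbers of demonstrations and of calls are both at most
\[
Q'=O\big(A\rho^3\ell^4k^5\log(1/\epsilon)\big),
\]
which is the claimed bound. Since $\rho\le H$ and $k\le\sqrt{S\ell}$, a large enough $C$ makes $4SQ'2^{-\ell}\le\delta/2$.

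Suppose first that $\theta$ is exactly uniform on $\Theta_0$. All its gaps are at most $3HD$, so the first call for each action is valid. By Lemmas~\ref{lem:shrink} and~\ref{lem:fail}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:done}
\Phi_{F_a}(\theta+R^a)\le\epsilon/(6H^2)\quad\text{for all }a\ne a_0 .
\end{equation}
The actual law of $\theta=\tR+\zeta$ is within total variation $SA/(2D)=\delta/4$ of the uniform one. Ties have probability zero under both laws (Appendix~\ref{app:fail}), so the run is determined by $\theta$ and the procedure's random numbers. Hence Equation~\ref{eq:done} holds with probability at least $1-\delta$. In that event, Lemma~\ref{lem:pot}(b) gives
\[
|\alpha^{\pi_0}_{\tR-\hat\theta}(s,a)|=|\alpha^{\pi_0}_{\theta+R^a}(s,a)|\le\epsilon/(2H)
\]
for all $s$ and $a\neq a_0$. Proposition~\ref{prop:equiv}(a) completes the proof.
\end{proof}

Theorem~\ref{thm:main} bounds demonstrations, and we make no claim about its running time. Besides sampling and policy evaluation, the algorithm's only computation is finding the centroid of an explicitly given polytope.

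\subsection{Lower bound}

One might hope that a well-chosen environment would allow much faster identification. A counting argument rules this out.

\begin{theorem}\label{thm:lower}
Fix any environment. Suppose a randomized algorithm uses at most $T$ demonstrations and $\epsilon$-identifies every $\tR$ with probability at least $1/2$. Then $T=\Omega(A\log(1/\epsilon)/\log A)$. This remains true if the algorithm may choose arbitrary dynamics on $\Scal$ and $\Acal$ for each demonstration.
\end{theorem}

\begin{proof}
Let $\tR(\cdot,a_0)=0$ and draw the other $S(A-1)$ entries uniformly from $[-1,1]$. Then $\alpha^{\pi_0}_{\tR}=\tR$. By Proposition~\ref{prop:equiv}(a), any one output is correct with probability at most $\epsilon^{S(A-1)}$. Once its random numbers are fixed, the algorithm has at most $A^{ST}$ possible outputs. So $A^{ST}\epsilon^{S(A-1)}\ge1/2$, and the bound follows.
\end{proof}

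Thus Theorem~\ref{thm:isolate} is optimal up to logarithmic factors in every environment of bounded horizon. In the parameter range stated after Theorem~\ref{thm:main}, that theorem is optimal up to a factor $S^{o(1)}$ in every finite-horizon environment.

\section{Related work \& Conclusions}

The closest work is that of Amin and Singh \cite{amin2016} and Amin, Jiang and Singh \cite{amin2017}, from which we take the model and the goal of searching at all states in parallel. Zhang, Parkes and Chen \cite{zhang2009} earlier elicited rewards in a fixed MDP by offering incentives and cutting the feasible polytope at its centroid. Our use of that centroid follows theirs, though we use it to locate large gaps and not to cut. The passive version of the problem has developed into online inverse optimization, where the regret has fallen from $O(d\log T)$ \cite{gollapudi2021} to the optimal $O(\sqrt d)$ under Euclidean normalization \cite{sakaue2026,gupta2026}. Those results concern arbitrary action sets, for which polynomial dependence on $d$ is unavoidable. We know of no earlier identification bound for general fixed MDPs that is subpolynomial in the number of states.

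Another line of work assumes an entropy-regularized expert, whose exact action probabilities reveal the reward up to shaping \cite{cao2021,rolland2022}. Villin et al.\ \cite{villin2026} select dynamics actively in that model and obtain rates from sampled trajectories that are polynomial in the dimension and the accuracy. Here the human is exactly optimal and reveals one action per state.

Several of our tools have precedents. Isolation by random subsampling is familiar from group testing. Lemma~\ref{lem:pot}(a) is a weak-duality bound, suggested by the use of a fixed feasible solution to control linear programs with random costs in Dyer, Frieze and McDiarmid \cite{dyer1986}. Lemma~\ref{lem:measure} recovers value differences from choice probabilities, in the spirit of Hotz and Miller \cite{hotz1993}. Their shocks are redrawn at every step, whereas our human sees all perturbations in advance and plans around them. That is why the gaps are random and why we need the recursion.

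In conclusion, control of the dynamics changes which rewards can be told apart, but it is not needed to tell them apart quickly. Three questions remain open. We do not know whether the factor $\rho^3$ is necessary, whether $S^{o(1)}$ can be improved to a polylogarithm without paying for the horizon, or whether similar bounds hold when task rewards may depend only on the state.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

(a) The left inequality follows from Equation~\ref{eq:one} and $G^{\pi'}(s,s)\ge1$. By Equation~\ref{eq:pdl}, the value of every policy is within $H\|\alpha^\pi_\theta\|_\infty$ of $V^\pi_\theta$, which gives the right inequality.

(b) Let $\hat\pi$ be optimal for $\hat\theta+R$. For every $\pi$ and in every state,
\[
V^\pi_{\tR+R}-V^{\hat\pi}_{\tR+R}\le V^\pi_{\tR-\hat\theta}-V^{\hat\pi}_{\tR-\hat\theta}\le\epsilon .
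\]

(c) Suppose the optimal policies agree for all $R$. Taking $R=-\theta'$ shows that every policy is optimal for $\theta-\theta'$, so $\|\theta-\theta'\|_E=0$. By (a), this implies $\theta-\theta'\equiv\alpha^\pi_{\theta-\theta'}=0$. Finally, if $\theta\equiv\theta'$, then $\theta+R$ and $\theta'+R$ have the same advantages and hence the same optimal policies. \qed

\section{The return ratio under mixing}\label{app:mix}

Consider a discounted MDP in which, under every policy, the undiscounted $\tau$-step distributions from any two states are within total variation $1/2$. After $i$ steps they are then within $2^{-\lfloor i/\tau\rfloor}$. Summing over $i$ gives $|G^\pi(u,s)-G^\pi(v,s)|\le2\tau$ for all $u,v,s$. Let $\pi$ and $\pi'$ differ only at $s$, where they take $b$ and $a$ respectively. Equation~\ref{eq:one} for the reward $-\ee_{s,b}$ gives
\[
\frac{G^\pi(s,s)}{G^{\pi'}(s,s)}=1+(P_{s,b}-P_{s,a})\,G^\pi(\cdot,s).
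\]
Both rows have total mass $\gamma$, so the right side is at most $1+2\tau$. \qed

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Let $\mu=\lambda(\bar\vartheta)=\EE\lambda(\vartheta)$. If $\mu=0$, then $\lambda(\vartheta)=0$ almost surely. Otherwise let $f(x)=\Pr[\lambda(\vartheta)\ge x]$, which is log-concave by the Brunn--Minkowski inequality. We have $f(0)=1$, and $f(2\mu)\le1/2$ by Markov's inequality. Log-concavity gives $f(2\mu)\ge f(0)^{1-1/\ell}f(2\ell\mu)^{1/\ell}$, so $f(2\ell\mu)\le2^{-\ell}$. \qed

\section{Proof of Lemma~\ref{lem:fail}}\label{app:fail}

\emph{(F1).} Fix all of the agent's random numbers. The procedure becomes a finite decision tree, with one task at each node and one branch for each policy. For $a\ne\pi(s)$, the advantage $\alpha^\pi_{\theta+R}(s,a)$ is affine in $\theta$ and has coefficient $1$ on $\theta(s,a)$. So the values of $\theta$ that produce a tie at some node lie in finitely many hyperplanes. Apart from this null set, $\theta$ follows a given path exactly when it is consistent with the demonstrations on that path.

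Conditional on a path, $\theta$ is therefore uniform on the consistent polytope, and $\Theta$ is a convex subset of that polytope determined by the path. If $\Theta$ has zero volume, then $\theta\in\Theta$ has probability zero. Otherwise $\theta$, conditioned further on lying in $\Theta$, is uniform on $\Theta$. Lemma~\ref{lem:tail} then bounds the probability of (F1) by $S2^{-\ell}$ for each demonstration.

\emph{(F2).} Condition on $\theta$ and on everything before the call. By Equation~\ref{eq:stable}, $W(\xi)\le B+\|\xi\|$. Treating the cases $\|\xi\|\le B/20$ and $\|\xi\|>B/20$ separately gives
\[
W(\xi)\le B/10+B\,\II(\xi\text{ is good})+21\|\xi\| .
\]
If $\EE W\ge B/4$, taking expectations and using Equation~\ref{eq:noise} shows that $\xi$ is good with probability at least $0.25-0.1-0.021>0.1$. So (F2) has probability at most $0.9^{10\ell}\le2^{-\ell}$ for each call.

\emph{(F3).} Condition on $\theta$ and on everything before Line~\ref{l:avg}. The $N$ samples of $X(s,a)$ are i.i.d.\ and lie in $[0,U]$, where $U=2\rho^2L_s/q=10^5\rho^3K^2d_s$. Their variance is at most $Um(s,a)$. Put $x=m(s,a)/10+d_s$. Bernstein's inequality bounds the probability of a deviation above $x$ by
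\[
2\exp\Big(-\frac{Nx^2}{2Um(s,a)+2Ux/3}\Big)\le2\exp\Big(-\frac{Nd_s}{21U}\Big)\le2e^{-4\ell}\le2^{-\ell}.
\]
There are at most $2S$ pairs $(s,a)$ in each call.

Adding the three bounds over the run gives $(3S+1)Q'2^{-\ell}\le4SQ'2^{-\ell}$. \qed

\end{document}
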